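# A sharp gap-junction threshold between entrainment and arbitrary synchronisation patterns in mean-driven neural masses under shared inhibition

Claude

*Autonomous unpublished manuscript*

**Abstract.** Interneurons often form local clusters joined by gap junctions, whereas the inhibition they receive is widely shared. We ask when such clusters must follow their common input, and when they can behave differently from one another. We work with the exact neural mass model of quadratic integrate-and-fire neurons, whose excitabilities are Lorentzian with centre $\bar\eta$ and half-width $\Delta$. For $\bar\eta\ge\Delta$, we prove an all-or-nothing transition at the gap-junction strength $g_H=[8(\sqrt{\bar\eta^2+\Delta^2}-\bar\eta)]^{1/2}$, where an isolated cluster starts to oscillate. Below $g_H$, every bounded inhibitory input, however strong or fast, entrains the cluster from every initial state. Identical clusters coupled by unstructured inhibition therefore always converge to one another. Above $g_H$, suitably designed bounded inhibitory inputs approximate every smooth orientation-preserving embedding of the state space into the region enclosed by the cluster's own rhythm. One shared signal can then assign a separate amplitude and phase to any number of identical, uncoupled clusters that start in distinct states. Periodic signals can create arbitrarily many stable patterns, or hyperbolic chaos.

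## I. INTRODUCTION

Inhibitory interneurons communicate through chemical synapses and through gap junctions. Gap junctions usually make synchrony more robust [1], but they can also help an input to desynchronise a network [2]. Exact neural mass models [3, 4] are well suited to studying these effects, since they accommodate electrical coupling [5–7] as well as synaptic kinetics [8].

Todd, Desroches, Cayco-Gajic and Gutkin [9] used this framework to study clustered networks modelled on the cerebellar molecular layer, where gap junctions are local and inhibition has a longer range. They raised two questions. When does one cluster entrain another? And when do gap junctions produce synchrony across clusters, as opposed to synchrony within a cluster only? By numerical continuation and simulation of two clusters, they found entrainment, bistability, switching by transient inputs and chaos.

A general answer requires understanding how a cluster responds to an arbitrary inhibitory waveform. Without internal gap junctions, a cluster obeys a complex Riccati equation. Every input then acts by a Möbius transformation, which leaves little freedom [10, 11]. This structure survives when gap junctions connect all clusters uniformly [12], but local gap junctions destroy it. For a cluster with gap junctions, the bifurcations under *constant* input are known [6]. They do not by themselves settle the matter. A system that is stable for each frozen input can be destabilised by a varying one [13], and kicks near a Hopf bifurcation can create strange attractors [14].

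We show that for $\bar\eta\ge\Delta$ the Hopf point of the isolated cluster nevertheless decides the response to all bounded inhibitory inputs. Below it, entrainment never fails. Above it, the input can produce any smooth planar dynamics, in the sense of Theorem 2.

The first result belongs to contraction theory [15, 16]. Its new ingredient is an explicit direction-dependent weight that works all the way up to the bifurcation. The second draws on the control of diffeomorphisms and ensembles [17, 18], on rescaled iterates [19], and on the generation of polynomial vector fields by shears and overshears [20]. The results of [17, 18] concern systems without drift, whereas a cluster has a dissipative drift and a single bounded input of one sign.

Section II states the results for one cluster. Section III applies them to local and global synchrony. The proofs are in the Appendix.

## II. SINGLE CLUSTER

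### A. The model

#### 1. Microscopic level

A cluster consists of $N$ quadratic integrate-and-fire neurons,

$$\dot v_j=v_j^2+\eta_j+g(\bar v-v_j)-u(t),$$

with time measured in membrane time constants. Here $\bar v$ is the mean voltage and $g>0$ is the gap-junction strength. The $\eta_j$ are Lorentzian with centre $\bar\eta$ and half-width $\Delta>0$. Threshold and reset are symmetric, as in the clustered networks of [9].

The measurable function $u\ge0$ is the *total* inhibition received by the cluster. For now it is a prescribed signal. Recurrent inhibition is added in Section III.

#### 2. Macroscopic level

In the limit of infinitely many neurons and infinite threshold, the mean voltage $v$ and the firing rate $r=R/\pi$ obey [6, 9]

$$\dot v=v^2-R^2+\bar\eta-u(t),\qquad \dot R=\Delta+2vR-gR.\tag{1}$$

All our results concern these equations. The state $z=(v,R)$ lies in the half-plane $\mathbb H=\{R>0\}$. Solutions exist for all positive times, and for bounded $u$ they stay in a compact subset of $\mathbb H$ (Appendix A).

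### B. Constant input defines a critical coupling

The state with rate $R$ is steady when $v=v_s(R)$ and $\bar\eta-u=I_s(R)$, where

$$v_s(R)=\frac g2-\frac{\Delta}{2R},\qquad I_s(R)=R^2-v_s(R)^2 .$$

Its eigenvalues are $g/2-\Delta/R\pm\sqrt{g^2/4-4R^2}$. Their sum vanishes at $R=2\Delta/g$, where $I_s$ takes the value

$$\eta_H=\frac{4\Delta^2}{g^2}-\frac{g^2}{16}.$$

For $\eta_H>0$ this is the Hopf boundary of [6]. The inequality $\bar\eta<\eta_H$ is equivalent to

$$g<g_H,\qquad g_H^2=8\Big(\sqrt{\bar\eta^2+\Delta^2}-\bar\eta\Big).\tag{2}$$

For the values $\bar\eta=1$ and $\Delta=0.3$ used in [9], $g_H\approx0.59$.

The function $I_s$ runs from $-\infty$ to $+\infty$. Wherever $I_s'\le0$ we have $v_s\ge2R^3/\Delta$, and hence

$$I_s\le R^2-4R^6/\Delta^2\le\Delta/(3\sqrt3).$$

So for $\bar\eta>\Delta/(3\sqrt3)$ the isolated cluster ($u=0$) has exactly one steady state $p_0=(v_0,R_0)$, and $I_s<\bar\eta$ precisely on $(0,R_0)$.

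If in addition $g>g_H$, then $R_0>2\Delta/g$ and $R_0>v_0>g/4$, so $p_0$ is an unstable focus. We write $\Omega$ for the open connected set of states that tend to $p_0$ in backward time when $u=0$. By the Poincaré–Bendixson theorem, $\Omega$ is the region inside the innermost periodic orbit. It contains every phase and every amplitude between asynchrony and that rhythm.

### C. Below the critical coupling, every inhibition entrains

**Theorem 1.** *Suppose that $\bar\eta\ge\Delta$ and $g<g_H$, or more generally that $g^2\le8(\sqrt2-1)\Delta$ and $\bar\eta<\eta_H$. There is a rate $\lambda>0$, depending only on $\bar\eta,\Delta,g$, and for each $U>0$ a constant $L$, with the following property. Any two solutions $z,\tilde z$ of Eq. (1), with inputs $u,\tilde u$ taking values in $[0,U]$, satisfy*

$$|z(t)-\tilde z(t)|\le L_0e^{-\lambda t}+L\int_0^te^{-\lambda(t-t')}|u(t')-\tilde u(t')|\,dt',\tag{3}$$

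*where only $L_0$ depends on the two solutions.*

*In particular, all solutions with the same input converge to one another exponentially. If the input has period $T$, they converge to a unique solution of period $T$.*

There is no restriction on the size of $U$ or on the frequency content of the input. Inhibition therefore cannot cause subharmonic locking, coexisting responses or sensitivity to initial conditions.

The standard argument does not reach this far. The hyperbolic length $|\delta z|/R$ of a perturbation grows at rate at most $g-\Delta/R$. This gives contraction where $gR<\Delta$, which settles the case $g=0$. The Hopf point, however, lies at $gR=2\Delta$, and rebounds from inhibition carry the rate higher still.

Some restriction on the drive is necessary. Take $\bar\eta=\Delta/4$ and $g^2=6.2\Delta$, which is below $g_H^2=(2\sqrt{17}-2)\Delta$. This coupling exceeds the cusp value $g^2=32\Delta/(3\sqrt3)$ of [6], so $I_s$ decreases on an interval. On that interval $I_s\le\Delta/(3\sqrt3)<\bar\eta$. A constant inhibition then already produces three steady states.

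### D. Above the critical coupling, inhibition can produce any response

An input on a time interval $[0,T]$ defines a *response map* $z(0)\mapsto z(T)$. Let $\mathcal S$ be the set of response maps of piecewise constant inputs with values in $[0,U]$, of any duration. Each of them is an analytic orientation-preserving embedding of $\mathbb H$ into itself.

**Theorem 2.** *Suppose that $\bar\eta>\Delta/(3\sqrt3)$, $g>g_H$ and $U>\bar\eta+g^2/4$. Let $O\subseteq\mathbb H$ be open and convex, and let $f:O\to\Omega$ be any smooth orientation-preserving embedding. For every compact $K\subset O$, integer $j\ge0$ and $\varepsilon>0$, there is $\phi\in\mathcal S$ with*

$$\|\phi-f\|_{C^j(K)}<\varepsilon .$$

*If $g^2\le8(\sqrt2-1)\Delta$, the condition on $U$ can be weakened to $U>\bar\eta-\eta_H$.*

In the latter case, the inhibition only needs to be able to carry the cluster back across its Hopf point. For $\bar\eta>\Delta$, the required amplitude tends to zero as $g$ decreases to $g_H$.

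### E. Summary of the two regimes

For $\bar\eta\ge\Delta$, that is, when at least three quarters of the neurons are intrinsically active, the two theorems cover every $g\ne g_H$. The table includes their consequences from Section III.

| | $g<g_H$, every bounded inhibition | $g>g_H$, suitable bounded inhibition |
|---|---|---|
| Initial state | Forgotten exponentially | Transformed by any prescribed embedding into $\Omega$, up to $\varepsilon$ |
| Periodic input | One response, with the same period | Any number of stable responses, or chaos |
| Identical clusters sharing the input | Converge to one another | Can be steered separately from distinct states |

## III. CLUSTERS UNDER SHARED INHIBITION

### A. Network equations

Consider $M\ge2$ identical clusters $z_k=(v_k,R_k)$, with gap junctions only inside each cluster. Each obeys Eq. (1) with

$$u_k=-\sum_{l=1}^MJ_{kl}s_l,\qquad \tau_d\dot s_l=-s_l+R_l/\pi,\qquad s_l(0)\ge0.\tag{4}$$

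We assume that $J_{kl}\le0$ and that all rows have the same sum $J$. The quantity

$$\rho=\max_{j,k}\sum_l|J_{jl}-J_{kl}|$$

measures how much the inhibition distinguishes between clusters. It vanishes for unstructured inhibition, $J_{kl}=J/M$. For the two-cluster model of [9] with $g_1=g_2$ and $J_1=J_2$, it equals $2|J_1-J_c|$.

### B. Weak gap junctions allow only global synchrony

**Theorem 3.** *Let $\bar\eta\ge\Delta$.*

*(a) If $g<g_H$, then for every $J\le0$ there is $\rho_0>0$, independent of $M$ and $\tau_d$, such that $\rho<\rho_0$ implies $z_j(t)-z_k(t)\to0$ for all $j,k$ and all initial conditions.*

*(b) If $g>g_H$ and $|J|$ is sufficiently small, every such network has a solution along which two clusters stay a fixed distance apart.*

Part (a) does not say that the network becomes asynchronous. Recurrent inhibition can generate rhythms even without gap junctions [8]. It says that whatever the network does, all clusters eventually do it together. Below $g_H$, unstructured inhibition of any strength and any decay time excludes antiphase states. It also excludes states in which one cluster oscillates and another does not.

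### C. Strong gap junctions allow any pattern

We now let the clusters receive one prescribed inhibition $u(t)\in[0,U]$, with no other coupling.

**Theorem 4.** *Under the hypotheses of Theorem 2, the following hold for every $\varepsilon>0$.*

*(a) Given $M$ distinct initial states and any $M$ targets in $\Omega$, one input brings all clusters simultaneously within $\varepsilon$ of their own targets.*

*(b) Given $n$ distinct points of $\Omega$ and a permutation of them, there is a periodic input whose period map has attracting periodic points within $\varepsilon$ of these points, permuted as prescribed. In particular, $M$ clusters can have $n^M$ coexisting stable periodic patterns.*

*(c) There is a periodic input whose period map has a uniformly hyperbolic chaotic attractor.*

In (a), for example, any chosen subset of the clusters can be brought close to asynchrony, while the others are placed close to the full rhythm at prescribed phases.

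## IV. DISCUSSION

For $\bar\eta\ge\Delta$, a single explicit coupling answers both questions from the introduction in the setting of shared inhibition. A cluster whose gap junctions are too weak to synchronise it follows every inhibitory input. A cluster that synchronises on its own can be made to respond in essentially any way. Strengthening gap junctions within clusters is thus what permits desynchronisation between them.

The results also bear on switching. The on and off pulses proposed in [9] exploit differences between cell types. Theorem 4 shows that selective switching requires, in principle, neither different cell types nor selective wiring. Theorem 1 shows that below $g_H$, identical clusters can keep a lasting difference only if they receive different inhibition.

Several limitations remain. The inputs in Theorems 2 and 4 may be long and finely tuned. We give no bound on their duration, and we do not show that a recurrent network generates them. Theorem 3(a) does not cover strong inhibition that is private to each cluster. Finally, Theorem 1 holds for all $g<g_H$ when $\bar\eta\ge\Delta$, and this fails at $\bar\eta=\Delta/4$. The boundary between these two cases is open.

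## V. APPENDIX

### A. Bounds that do not depend on the inhibition

Put $w=v+g$ and $V=(\max(w,0)^2+R^2)/R$. For $w>0$, Eq. (1) gives

$$\dot V=\Delta+2(g^2+\bar\eta-u)\frac wR-\Delta\frac{w^2}{R^2}-g\frac{w^2}{R}-3gR .$$

For $w\le0$ we have $\dot V=\dot R\le\Delta-3gR$. Since $u\ge0$, in both cases

$$\dot V\le g(V_*-V),\qquad gV_*=\Delta+(g^2+\bar\eta)^2/\Delta .\tag{5}$$

So $R\le V$ and $v$ are bounded above, whatever the inhibition.

Now let $u\le U$. Once $V\le V_*+1$, we have $\dot v\ge v^2-b^2$ with $b^2=U+|\bar\eta|+(V_*+1)^2$. After a further bounded time, $v\ge-2b$. Then $\dot R\ge\Delta-(4b+g)R$, which bounds $R$ below. The same estimates, with $V(0)+V_*$ in place of $V_*+1$, give global existence.

Hence all solutions eventually stay in a compact set $\mathcal K\subset\mathbb H$ that depends only on $\bar\eta,\Delta,g,U$. The time needed is uniform over inputs and over compact sets of initial states.

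### B. Proof of Theorem 1

If $\bar\eta\ge\Delta$, Eq. (2) gives $g_H^2\le8(\sqrt2-1)\Delta$. It therefore suffices to treat the more general hypothesis.

**1. Coordinates at the Hopf point.** Measure $v$, $R$ and inverse time in units of $2\Delta/g$, and currents in units of its square. Put

$$\alpha=\frac{g^2}{8\Delta}\in(0,\sqrt2-1],\qquad\beta=\sqrt{1-\alpha^2}.$$

In the new units $g=4\alpha$, $\Delta=2\alpha$ and $\eta_H=\beta^2$. With $x=v-\alpha$ and $y=R-1$,

$$\dot x=2\alpha x-2y+x^2-y^2-h(t),\qquad\dot y=2x-2\alpha y+2xy,\tag{6}$$

where $h=u+\eta_H-\bar\eta\ge\delta:=\eta_H-\bar\eta>0$. The Jacobian is $2x\,\mathrm{Id}+B$, with

$$B=\begin{pmatrix}2\alpha&-2R\\2R&-2\alpha\end{pmatrix}.$$

The propagator of the variational equation is thus $\Phi=e^{2\int x}\,\Psi$, where $\Psi$ is the propagator of $\dot\zeta=B\zeta$. Note that $\det\Psi=1$.

For $\zeta\ne0$, define $Q>0$ and an angle $\chi$, with $C=\cos\chi$ and $S=\sin\chi$, by

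$$Q=|\zeta|^2-2\alpha\zeta_1\zeta_2,\qquad QC=\beta(\zeta_1^2-\zeta_2^2),\qquad QS=2\zeta_1\zeta_2-\alpha|\zeta|^2 .$$

These satisfy $C^2+S^2=1$, and every angle occurs. Along solutions, $|\zeta|^2$ has derivative $4\alpha(\zeta_1^2-\zeta_2^2)$ and $2\zeta_1\zeta_2$ has derivative $4R(\zeta_1^2-\zeta_2^2)$. It follows that

$$\frac{d}{dt}\ln\sqrt Q=-\frac{2\alpha}{\beta}Cy,\qquad\dot\chi=4\beta+\frac4\beta(1+\alpha S)y.\tag{7}$$

**2. The weight.** With $\kappa=\alpha/(3\beta^3)$, set

$$m=\kappa(3\beta-C)>0,\qquad n=1+\alpha m+2\beta\kappa S,$$

$$\ell=1-mx+ny,\qquad\Gamma=2x+\frac{2\alpha}{\beta}Cy .$$

The $\chi$-derivatives are $m'=\kappa S$ and $n'=\kappa(\alpha S+2\beta C)$.

By Eqs. (6) and (7), $\dot\ell-\Gamma\ell-mh$ is a polynomial of degree two in $(x,y)$ with no constant term. Its coefficients of $x$ and $y$ are

$$2n-2\alpha m-4\beta m'-2=0,\qquad 2m-2\alpha n+4\beta n'-\frac{2\alpha}\beta C=0 .$$

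Its quadratic part is

$$mx^2+\frac2\beta\big[\alpha Cm-2(1+\alpha S)m'\big]xy+\Big[m+\frac4\beta(1+\alpha S)n'-\frac{2\alpha}\beta Cn\Big]y^2 .$$

Writing $P=S(1+\alpha S)$, we obtain the exact identity

$$\dot\ell-\Gamma\ell=mh+\kappa\,(a_{11}x^2+2a_{12}xy+a_{22}y^2),\tag{8}$$

where

$$a_{11}=3\beta-C,\qquad a_{12}=\frac{\alpha Ca_{11}-2P}{\beta},\qquad a_{22}=3\beta+C+4\alpha SC+\frac{4\alpha P+2\alpha^2C^2}{\beta}.$$

Appendix C shows that this quadratic form is positive definite for every $\chi$. By compactness of the circle, there is $c>0$ such that

$$\dot\ell-\Gamma\ell\ge c\,(\delta+x^2+y^2).\tag{9}$$

Since $\ell$ grows at most linearly in $(x,y)$, the right-hand side is at least $\lambda\ell$ for some $\lambda>0$ depending only on $\alpha$ and $\delta$.

**3. The weight becomes positive.** Let $\mathcal D$ be the set of states in $\mathbb H$ at which $\ell>0$ for all $\chi$. It is open and convex. It is also forward invariant: by Eq. (9), $\ell$ stays positive along each solution $\zeta$, and $\Psi$ is invertible, so these solutions realise every angle at every later time.

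Substituting $x=(\dot R+2\alpha y)/(2R)$ gives

$$R\ell=R^2+2\beta\kappa SRy+\alpha my^2-\tfrac12m\dot R .$$

The first three terms form a positive definite form in $(R,y)$, because

$$\beta^2\kappa^2=\frac{\alpha\kappa}{3\beta}<\alpha\kappa(3\beta-1)\le\alpha m .$$

So $\mathcal D$ contains every state with $\dot R\le0$.

A solution that never entered $\mathcal D$ would have $R$ increasing and bounded. It would then have a limit point in $\mathcal K$ with $\dot R=0$. That point lies in the open set $\mathcal D$, a contradiction. Every solution therefore enters $\mathcal D$ and stays there.

**4. Decay of perturbations.** Suppose that a solution lies in $\mathcal D\cap\mathcal K$ for $t\ge t_1$. There $\Gamma$ and $\ell$ are bounded, and $\dot\ell\ge\Gamma\ell+c\delta$. Hence $0<\ell_-\le\ell\le\ell_+$ for $t\ge t_1+1$ and all $\chi$, with constants that depend only on the parameters and $U$.

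Equations (7) and (9) give

$$\frac{d}{dt}\ln(\ell\sqrt Q)\ge2x+\lambda .$$

As $Q$ is comparable to $|\zeta|^2$, there is a constant $L$ such that every solution $\zeta$ satisfies

$$|\zeta(t)|\ge L^{-1}\exp\Big(\lambda(t-t')+2\int_{t'}^tx\Big)|\zeta(t')|,\qquad t\ge t'\ge t_1+1 .$$

This bounds the smaller singular value of $\Psi$ from below. Because $\det\Psi=1$, that singular value equals $1/\|\Psi\|$. Therefore

$$\|\Phi(t,t')\|\le Le^{-\lambda(t-t')}.\tag{10}$$

**5. Finite differences.** Choose a time $t_0$ at which both $z$ and $\tilde z$ lie in $\mathcal D$. For $\theta\in[0,1]$, let $z_\theta$ start from $(1-\theta)z(t_0)+\theta\tilde z(t_0)$ with input $(1-\theta)u+\theta\tilde u$.

By convexity, all these solutions lie in $\mathcal D$. By Appendix A, they lie in $\mathcal K$ after a common time $t_1$. The derivative $\partial_\theta z_\theta$ solves the variational equation with forcing $(u-\tilde u,0)$. Variation of constants from time $t_1+1$, Eq. (10) and integration over $\theta$ give Eq. (3). Earlier times are absorbed into $L_0$, and returning to the original units only changes the constants.

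If $u$ has period $T$, apply Eq. (3) to $z(t)$ and $z(t+T)$. The sequence $z(kT)$ is then Cauchy, and its limit in $\mathcal K$ starts a $T$-periodic solution. By Eq. (3), this solution attracts all others. ∎

### C. Positivity of the quadratic form

Since $a_{11}>0$, it suffices to show that $\Pi=\beta^2(a_{11}a_{22}-a_{12}^2)$ is positive. Expanding with $S^2+C^2=1$ and $\alpha^2+\beta^2=1$ gives $\Pi=\Pi_0+\Pi_1$, where

$$\Pi_0=5-10\alpha^2-3\alpha^4+(3-10\alpha^2+15\alpha^4)C^2-\alpha^2C^4+D\,SC,$$

$$\Pi_1=4\alpha S(1-3\alpha^2+\alpha^2C^2)+4\alpha^2\beta C(1+S^2),$$

and $D=4\alpha\beta(5-3\alpha^2)$.

The following quantities are monotone on $0<\alpha\le\sqrt2-1$, and are bounded by their values at the right endpoint:

$$5-10\alpha^2-3\alpha^4>3.19,\qquad 8-21\alpha^2+12\alpha^4>4.75,\qquad 1-3\alpha^2>0.48,$$

$$D<6.77,\qquad D-8\alpha^2\beta<5.52,\qquad 4\alpha^2\beta<0.63,\qquad 4\alpha^3<0.29 .$$

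Also $4\alpha(1-3\alpha^2)\le8/9<0.89$. Put $\sigma=|S|$ and $\gamma=|C|$. Using $C^4\le C^2$,

$$\Pi_0\ge3.19\sigma^2+4.75\gamma^2+D\,SC .$$

*Case $SC\ge0$.* Here $\Pi_0\ge3.19$, while $|\Pi_1|\le0.89+0.29+1.26<3.19$.

*Case $S<0<C$.* Since $1+\sigma^2\ge2\sigma$,

$$\Pi_1\ge-0.89\sigma-0.29\sigma\gamma+8\alpha^2\beta\sigma\gamma .$$

With $\sigma\le\sigma^2+\gamma^2/2$, this gives $\Pi\ge2.3\sigma^2+4.3\gamma^2-5.81\sigma\gamma$. The right-hand side is positive because $5.81^2<4\cdot2.3\cdot4.3$.

*Case $C<0<S$.* Since $\alpha\beta\sigma\gamma\le1/4<1-3\alpha^2$, we have $\Pi_1\ge-0.63\gamma$. With $\gamma\le\gamma^2+\sigma^2/2$, this gives $\Pi\ge2.87\sigma^2+4.12\gamma^2-6.77\sigma\gamma$. The right-hand side is positive because $6.77^2<4\cdot2.87\cdot4.12$. ∎

### D. Proof of Theorem 2

The input first shrinks the initial states into a tiny neighbourhood of a steady state, then rearranges them there, and finally expands them. The set $\mathcal S$ is closed under composition. Convergence of maps will mean convergence with all derivatives on compact sets. We use three standard facts.

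- **Local controllability** [21]. Suppose that the linearisation at a steady state is controllable and that its input lies in $(0,U)$. Then all nearby states can be steered exactly to it and from it by piecewise constant inputs in $[0,U]$.
- **Krener's theorem** [22]. Suppose that a family of vector fields on a $d$-dimensional manifold, together with its iterated brackets, spans every tangent space. Then from any point, some composition of $d$ of their flows is a local diffeomorphism as a function of the $d$ flow times, at some positive values of those times.
- **Euler's scheme.** If $\psi_\epsilon=\mathrm{id}+\epsilon X+o(\epsilon)$ with all derivatives on compact sets, then $\psi_\epsilon^{\lfloor t/\epsilon\rfloor}$ converges to the time-$t$ map of $X$ on its domain, for $t\ge0$.

**1. Steering one state.** Choose $u_1\in(\bar\eta+g^2/4,U)$ and put $I=\bar\eta-u_1<-g^2/4$. Under this constant input, as long as $v\ge0$,

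$$\frac{d}{dt}\frac vR=\frac{I-R^2-v^2+v(g-\Delta/R)}{R}\le-2\sqrt{-I-g^2/4}.$$

So every solution reaches $v\le0$. Since $\dot v\le v^2+I$, it then enters the convex invariant region $v\le-g/2$. There the symmetric part of the Jacobian, $\mathrm{diag}(2v,2v-g)$, is at most $-g$. Hence the steady state $p_1$ for $u_1$ is unique, and it is a globally attracting hyperbolic sink.

If $g^2\le8(\sqrt2-1)\Delta$, the same conclusion holds for any $u_1\in(\bar\eta-\eta_H,U)$. This follows from Theorem 1 and Eq. (10), applied with drive $\bar\eta-u_1$.

Next fix $u_0\in(0,u_1)$ so small that its steady state $p$ is an unstable focus whose backward basin contains $p_0$. By Section II B and the uniqueness of $p_1$, the steady states with rates between those of $p_1$ and $p$ all have inputs in $(0,u_1]$. Their linearisations are controllable, since $\partial\dot R/\partial v=2R\ne0$. By local controllability and connectedness, each can be steered to every other. Consequently every state can be steered to $p$.

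For any neighbourhood $\mathcal N$ of $p$, two further properties follow.

(i) Every compact subset of $\mathbb H$ is mapped into $\mathcal N$ by some element of $\mathcal S$. Apply $u_1$ for a long time, and then the input that steers $p_1$ to $p$.

(ii) Every compact subset of $\Omega$ is covered by the image of $\mathcal N$ under some element of $\mathcal S$. Apply $u_0$ until the image contains $p_0$, and then $u=0$ for a long time.

**2. The Lie algebra.** Let $F$ be the vector field of Eq. (1) with $u=0$. The fields with constant inputs generate the same Lie algebra $\mathfrak g$ as $F$ and $\partial_v$. We claim that $\mathfrak g$ contains all polynomial vector fields.

It contains the Euler field $E=\frac12[\partial_v,F]=v\partial_v+R\partial_R$. Bracketing with $E$ separates homogeneous components. Since $\Delta>0$ and $g>0$, it follows that $\mathfrak g$ contains

$$\partial_R,\qquad R\partial_R,\qquad(v^2-R^2)\partial_v+2vR\partial_R .$$

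Bracketing the last field with $R\partial_R$ separates $R^2\partial_v$ from $v^2\partial_v+2vR\partial_R$. Their brackets with $\partial_R$ give $R\partial_v$ and $v\partial_R$, so $\mathfrak g$ contains all affine fields. Moreover,

$$[v\partial_R,[v\partial_R,R^2\partial_v]]=2v^2\partial_v-4vR\partial_R ,$$

so $v^2\partial_v$ and $vR\partial_R$ both lie in $\mathfrak g$. Repeated brackets with $v^2\partial_v$ now give $v^d\partial_R$ and $v^{d-1}R\partial_R$ for every $d\ge2$.

Under brackets with linear fields, the homogeneous fields of degree $d$ split into two inequivalent irreducible parts: the divergence-free fields and the polynomial multiples of $E$. The field $v^d\partial_R$ is divergence-free and $v^{d-1}R\partial_R$ is not, so both parts lie in $\mathfrak g$. This proves the claim. It also shows that the fields of degree at most two generate all polynomial fields.

**3. All linear parts occur.** Vector fields act by composition on the 12-dimensional manifold of 2-jets at $p$ of orientation-preserving local diffeomorphisms into $\mathbb H$. This action respects brackets, and polynomial fields span each tangent space.

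Krener's theorem therefore gives a smooth 12-parameter family $\phi_\tau\in\mathcal S$ whose 2-jets at $p$ fill, diffeomorphically, a neighbourhood of the 2-jet of some member $\phi_*$. By Step 1, we may compose the family with a fixed element of $\mathcal S$ so that $\phi_*(p)=p$.

Hence the semigroup

$$\Sigma=\{D\phi(p):\phi\in\mathcal S,\ \phi(p)=p\}\subseteq GL^+(2,\mathbb R)$$

has nonempty interior $\Sigma^\circ$. This interior is preserved under multiplication by elements of $\Sigma$.

Let $A$ be the Jacobian at $p$, with eigenvalues $\mu\pm i\omega$, where $\mu,\omega>0$. Waiting at $p$ shows that $e^{tA}\in\Sigma$, and these matrices have arbitrarily large determinants. Travelling to $p_1$, waiting there and returning gives arbitrarily small determinants. So $\Sigma^\circ$ contains matrices $G$ of both kinds.

Since $e^{\pi A/\omega}$ is a negative multiple of the identity, the trace of $Ge^{tA}$ vanishes for some $t\in[0,\pi/\omega]$. For this $t$, the Cayley–Hamilton theorem gives

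$$(Ge^{tA})^4=\det(Ge^{tA})^2\,\mathrm{Id}\in\Sigma^\circ .$$

Thus $\Sigma^\circ$ contains $c_-\mathrm{Id}$ and $c_+\mathrm{Id}$ with $0<c_-<1<c_+$. By openness we may take $\ln c_-/\ln c_+$ rational, and then $\mathrm{Id}\in\Sigma^\circ$. A neighbourhood of the identity generates a connected group as a semigroup. Therefore $\Sigma=GL^+(2,\mathbb R)$.

Composing the family once more, we may assume that $D\phi_*(p)=\mathrm{Id}$.

**4. All maps occur at small scales.** Place the origin at $p$, and write $\phi^{[\epsilon]}(z)=\phi(\epsilon z)/\epsilon$. Call a smooth map on an open subset of $\mathbb R^2$ *attainable* if the following holds. On any compact subset, in any $C^j$ norm and to any accuracy, it is approximated for every sufficiently small $\epsilon$ by some $\phi^{[\epsilon]}$ with $\phi\in\mathcal S$. Compositions and limits of attainable maps are attainable.

By Step 3, every element of $GL^+(2,\mathbb R)$ is attainable. So is translation by any vector $e$: use the members of the family close to $\phi_*$ with $\phi_\tau(0)=\epsilon e$.

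For an open set of homogeneous quadratic fields $q$, the family contains a map $\phi(z)=z+q(z)+O(|z|^3)$. Then $\phi^{[\epsilon]}=\mathrm{id}+\epsilon q+O(\epsilon^2)$, and Euler's scheme shows that the forward flow of $q$ is attainable. Conjugating by $-\mathrm{Id}$ changes $q$ into $-q$, which gives the backward flow.

The polynomial fields whose flows are attainable in both time directions form a Lie algebra, by Euler's scheme applied to products and commutators of flows. This algebra contains all fields of degree at most two. By Step 2, it contains all polynomial fields.

Now let $\psi$ be a smooth orientation-preserving embedding of a convex open set into $\mathbb R^2$. We claim that both $\psi$ and $\psi^{-1}$ are attainable. After affine changes we may assume that $\psi(0)=0$ and $D\psi(0)=\mathrm{Id}$. The maps $\psi_\theta(z)=\psi(\theta z)/\theta$, for $0\le\theta\le1$, form a smooth isotopy of embeddings from the identity to $\psi$.

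Near the track of any compact set, the velocity field $\partial_\theta\psi_\theta\circ\psi_\theta^{-1}$ can be approximated, with any number of spatial derivatives, by polynomial fields that are piecewise constant in $\theta$. Running these fields forwards approximates $\psi$, and running them backwards approximates $\psi^{-1}$. This proves the claim.

**5. Shrinking and expanding.** By Step 3, there are $\phi_-,\phi_+\in\mathcal S$ that fix the origin and have derivatives $\frac12\mathrm{Id}$ and $2\,\mathrm{Id}$ there. On a neighbourhood $\mathcal N$ of the origin, the limits

$$H_-=\lim_{k\to\infty}2^k\phi_-^k,\qquad H_+=\lim_{k\to\infty}2^k\phi_+^{-k}$$

exist and are embeddings tangent to the identity. Indeed, on a small complex ball the $k$th iterates are $O(0.6^k)$, so successive terms of each sequence differ by $O(2^k\,0.6^{2k})$. Taking inverses, $\phi_+^k(2^{-k}\,\cdot)$ converges to $H_+^{-1}$ on $H_+(\mathcal N)$.

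Replace $O$ by a convex open neighbourhood of $K$ with compact closure in the original $O$. By (i) and (ii), there are $P_1,P_2\in\mathcal S$ with $P_1(O)\subset\mathcal N$ and $f(O)\subset P_2(\mathcal N)$. By Step 4, the map

$$\psi=(H_+\circ P_2^{-1}\circ f)\circ(H_-\circ P_1)^{-1}$$

is attainable on $H_-(P_1(O))$. Choose $\phi_k\in\mathcal S$ with $\phi_k^{[2^{-k}]}\to\psi$. Then

$$P_2\circ\phi_+^k\circ\phi_k\circ\phi_-^k\circ P_1\;\longrightarrow\;P_2\circ H_+^{-1}\circ\psi\circ H_-\circ P_1=f .$$

The maps on the left belong to $\mathcal S$. ∎

### E. Proofs of Theorems 3 and 4

**Theorem 3(a).** In Eq. (4) the inputs stay nonnegative, so Eq. (5) bounds the rates and hence the inputs. Solutions are therefore global, and eventually $u_k\le U:=1+|J|V_*/\pi$. Let

$$d=\limsup_{t\to\infty}\max_{j,k}|z_j-z_k|<\infty .$$

Since the row sums agree,

$$u_j-u_k=-\sum_l(J_{jl}-J_{kl})(s_l-s_1),$$

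and $\limsup|s_l-s_1|\le d/\pi$. Equation (3) gives $d\le L\rho d/(\pi\lambda)$. Thus $d=0$ whenever $\rho<\rho_0:=\pi\lambda/L$.

**Theorem 3(b).** Since $p_0$ is an unstable focus, it is surrounded by two small nested ellipses that the flow crosses strictly outwards for all sufficiently small inputs. Take $s_l(0)=0$. Start clusters $2,\dots,M$ at a fixed state outside the outer ellipse, and cluster 1 anywhere in the closed inner disc. By Eq. (5), all inputs remain sufficiently small when $|J|$ is small. Cluster 2 therefore never enters the outer ellipse.

If cluster 1 left the inner disc from every initial state, its exit point would define a continuous retraction of the disc onto its boundary. No such retraction exists. For some initial state, cluster 1 therefore stays inside for all time. ∎

**Theorem 4.** Embed $\mathbb H$, preserving orientation, in a small disc inside $\Omega$. Since $\Omega$ is a connected surface, its orientation-preserving diffeomorphisms can move any finite list of distinct points to any other, with prescribed derivatives in $GL^+(2,\mathbb R)$. Composing these two maps gives embeddings $f:\mathbb H\to\Omega$ with prescribed distinct values and prescribed derivatives at finitely many points.

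For (a), perturb the targets so that they are distinct, let $f$ send the initial states to them, and apply Theorem 2.

For (b), let $f$ permute the given points with derivative $\frac12\mathrm{Id}$ at each. These attracting periodic orbits persist under $C^1$-small perturbations. Apply Theorem 2 with $j=1$ and repeat the resulting input periodically. With the identity permutation, each cluster can independently occupy any of $n$ stable responses, which gives $n^M$ patterns.

For (c), we use Plykin's construction [23] of a smooth embedding of a disc into its interior with a uniformly hyperbolic chaotic attractor. Replacing the map by its square if necessary, we may assume that it preserves orientation. Place the disc in $\Omega$ and take this map as $f$. The attractor persists under $C^1$-small perturbations, so Theorem 2 applies as in (b). ∎
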